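\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bPhi}{\overline{\Phi}}
\newcommand{\sBF}{\mathrm{sBF}}

\title{\bf The exact consistency threshold for Bayes factors\\ in large Gaussian graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The closed-form Bayes factor of Leday and Richardson for conditional independence is designed for large Gaussian graphical models, but its consistency theorem concerns a fixed number of variables. This article determines, with the exact constant, the sample size at which Bayes factors can decide all pairs correctly. Suppose that there are $p$ variables, that each has at most $d$ neighbours, and that the non-zero partial correlations are at least $\kappa$ in absolute value. We show that
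\[
 \frac{2+o(1)}{\kappa^2}\Bigl\{\sqrt{\log(p^2/\eps)}+\sqrt{\log(pd/\eps)}\Bigr\}^2
\]
observations are necessary and sufficient for error probability $\eps$, whenever $d\log(ep/d)$ is negligible compared with $\kappa^{-2}\log p$. No condition is placed on eigenvalues, incoherence or decomposability. The proof rests on an entropy inequality: for identifying the neighbours of a variable, the data are almost as informative as a direct noisy observation of a column of the precision matrix. The closed-form Bayes factors, once conditioned on the selected neighbourhoods, are consistent in high dimension and lead to control of the family-wise error rate.
\end{abstract}

\section{Introduction}

In a Gaussian graphical model, two variables are joined by an edge when they are dependent given all the others, that is, when the corresponding entry of the precision matrix is non-zero. \citet{LR}, building on \citet{Giudici}, proposed to infer the graph by computing one closed-form Bayes factor for each pair of variables. Their Lemma~3 states that this Bayes factor selects the true hypothesis as the sample size $n$ grows while the number $p$ of variables and the covariance matrix stay fixed. In the intended applications, however, $p$ is far larger than $n$, and all pairs must be decided together. The present article asks how many observations this takes when the degree is at most $d$ and every edge has partial correlation at least $\kappa$ in absolute value.

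Several partial answers are available. Pairwise Bayes factors are consistent in high dimension for marginal independence \citep{LLD}, and posterior consistency for conditional independence has been proved for priors on decomposable graphs \citep{Niu,LeeCao}. For general graphs, \citet{WWR} showed that a multiple of $\kappa^{-2}\log p$ observations is necessary. \citet{Ren} reach this order by thresholding estimates of the individual entries. They assume bounded eigenvalues, and their error contains an unavoidable term of order $d\log p/n$, which restricts that approach to $d=O(1/\kappa)$. With no further assumption on the precision matrix, the best published guarantee that we know of is that of \citet{MVL}, whose leading term is $192\,d\kappa^{-2}\log p$. \citet{KKMM} removed the factor $d$, up to constants, for attractive models and left the general case open; the same gap is recorded by \citet{DKY}.

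We show that, for all $d=o(1/\kappa^2)$ and for arbitrarily ill-conditioned matrices, the required sample size is asymptotically
\begin{equation}\label{threshold}
 n^\circ=\frac{2}{\kappa^2}\Bigl\{\sqrt{\log(p^2/\eps)}+\sqrt{\log(pd/\eps)}\Bigr\}^2,
\end{equation}
where $\eps$ is the permitted probability of error. Above $n^\circ$ the posterior concentrates on the true graph, on average for every prior and uniformly for a suitably chosen one. Below $n^\circ$ no procedure succeeds. The form of \eqref{threshold} is familiar from variable selection with independent Gaussian observations \citep{BNST}. The point is that it persists when the dependence between the variables is unknown and unrestricted, even at degrees for which the individual partial correlations of a sparse model cannot be estimated to within $\kappa$. The result concerns statistical performance: the prior that attains the threshold is not conjugate, and we do not give a fast algorithm for it.

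Section~\ref{sec:bg} fixes notation, explains why the conjugate Bayes factor needs modification when $p$ is large, and defines our prior. Section~\ref{sec:bf} contains the entropy inequality and the consistency theorem. Section~\ref{sec:graph} returns to pairwise testing and closed-form Bayes factors, and Section~\ref{sec:future} lists open questions. Proofs are collected in the Appendix.

\section{Background}\label{sec:bg}

\subsection{Notation}

The $n\times p$ matrix $Y$ has independent $N_p(0,\Sigma)$ rows and columns $Y_1,\dots,Y_p$. We put $S=Y^TY$, $\Sigma=\{\sigma_{ij}\}$ and $\Omega=\Sigma^{-1}=\{\omega_{ij}\}$. The partial correlations are $\rho_{ij}=-\omega_{ij}(\omega_{ii}\omega_{jj})^{-1/2}$, the neighbourhood of $i$ is $N_i=\{j\ne i:\omega_{ij}\ne0\}$, and $G=G_\Omega$ is the resulting graph. For $1\le d<p$ and $0<\kappa<1$, let
\[
 \M_d=\{\Omega\succ0:\ |N_i|\le d\text{ for all }i\},\qquad
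 \M_{d,\kappa}=\{\Omega\in\M_d:\ |\rho_{ij}|\ge\kappa\text{ on every edge}\}.
\]
A vector is called \emph{sparse} if it has at most $2d+1$ non-zero entries. We write $e_i$ for the $i$th coordinate vector, $\|\cdot\|$ for the Euclidean or operator norm, $\preceq$ for the positive semidefinite order, $\bPhi$ for the standard normal upper tail, and $H(\cdot\mid\cdot)$ for conditional entropy in nats. A \emph{rule} is a possibly randomised estimator $\widehat G$ of $G$.

\subsection{The Gaussian conjugate model}\label{sec:gc}

The model of \citet{LR} gives $\Sigma$ an inverse-Wishart prior with $\delta>p+1$ degrees of freedom and scale matrix $F$, which we take to be diagonal, as they do. Put $T=F+S$. The margin of this model on a set $W=C\cup\{i,j\}$, with $i,j\notin C$, is again conjugate, with $\nu=\delta-p+|W|$ degrees of freedom. Applied to that margin, their scaled Bayes factor (their Corollary~1) against the independence of $i$ and $j$ given $C$ reads
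\begin{equation}\label{sbf}
 \sBF_{ij\mid C}=\frac{b(\nu)}{b(\nu+n)}\,\bigl(1-r_{ij\mid C}^2\bigr)^{-(\nu+n)/2},
 \qquad b(x)=\frac{\Gamma^2\{(x+1)/2\}}{\Gamma(x/2)\,\Gamma\{(x-1)/2\}},
\end{equation}
where $r_{ij\mid C}$ is the partial correlation of $i$ and $j$ computed from $T_{WW}$.

They take $C$ to contain all remaining variables, so that $\nu=\delta>p$. By Stirling's formula $b(x)\asymp x^{3/2}$ for $x\ge3$, and hence \eqref{sbf} is at least a constant times $\{p/(p+n)\}^{3/2}$, whatever the data. It cannot tend to zero under the null hypothesis unless $p=o(n)$. A consistency theorem for $p>n$ therefore calls for a different prior or a smaller conditioning set. We shall provide both.

\subsection{Choice of prior}

For a prior $\Pi$ on $\Omega$, let $\Pi(G\mid Y)$ be the posterior probability of the graph $G$, and define
\[
 H_n(\Pi)=H(G\mid Y)=\int E_\Omega\{-\log\Pi(G_\Omega\mid Y)\}\,d\Pi(\Omega).
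\]
This measures how well the posterior identifies the graph on average over the prior. To obtain a guarantee at every $\Omega$ we choose the prior that maximises $H_n$. The next statement is a case of the known correspondence between maximum entropy and minimax decisions \citep{GD}; a proof is included for completeness.

\begin{proposition}\label{prop}
Suppose that $H_n(\Pi)\le\eps$ for every prior on $\M_{d,\kappa}$. Then the following hold.
\begin{enumerate}
\item[(i)] For every compact $K\subset\M_{d,\kappa}$, the function $H_n$ has a maximiser $\Pi_K$ among priors on $K$, and $E_\Omega\{-\log\Pi_K(G_\Omega\mid Y)\}\le\eps$ for all $\Omega\in K$.
\item[(ii)] There is a rule with $P_\Omega(\widehat G\ne G_\Omega)\le\eps$ for all $\Omega\in\M_{d,\kappa}$.
\end{enumerate}
\end{proposition}

\section{Bayes factors}\label{sec:bf}

\subsection{Comparison with direct observation}

The posterior odds between graphs are Bayes factors multiplied by prior odds. We control them for all priors together by comparing $Y$ with a simpler experiment. Fix a node $i$, and for $u\ge0$ let $Y^{(u)}$ be obtained by adding independent $N(0,u)$ noise to the entries of the $i$th column of $Y$. Its rows have covariance $\Sigma+ue_ie_i^T$, and the Sherman--Morrison formula gives
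\begin{equation}\label{wu}
 (\Sigma+ue_ie_i^T)^{-1}e_i=w_u,\qquad w_u=\frac{\Omega e_i}{1+u\omega_{ii}}.
\end{equation}
Thus adding noise to a variable does not change its neighbourhood. This allows us to replace the data gradually by direct observations of $\Omega e_i$.

\begin{lemma}\label{lem}
Let $\Omega$ have a finitely supported prior on $\M_d$, and let $Q$ be a fixed positive definite matrix. Suppose that, for every $\Omega$ in the support and every $u\ge0$, the event
\begin{equation}\label{regular}
 \|Y^{(u)}v\|^2\ge v^TQv\quad\text{for all sparse }v
\end{equation}
has probability at least $1-\zeta$. Let $Z\mid\Omega\sim N_p\{g(\omega_{ii})\Omega e_i,\,Q^{-1}\}$, where $g(\omega)=\int_0^\infty\{(1+u\omega)(1+u)\}^{-1}du$. Then
\[
 H(N_i\mid Y)\le H(N_i\mid Z)+\frac{\zeta}{2}\int_0^\infty\max_\Omega w_u^TQw_u\,du,
\]
where the maximum is over the support of the prior.
\end{lemma}

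\begin{remark}
Linear normal experiments are classically compared through the order of their information matrices on all vectors \citep{HT}. That order fails here when $p>n$, and \eqref{regular} asks for it only on sparse vectors. The proof combines the identities of de Bruijn \citep{Stam} and \citet{Duncan} in an interpolation of the type introduced by \citet{Slepian}. The closest idea known to us is that the entropy of a Gaussian mixture increases when all distances between its centres increase \citep{AL}. Lemma~\ref{lem} treats instead the entropy of a discrete label in the presence of unknown coefficients and variances.
\end{remark}

\begin{remark}
The lemma does not say that $Z$ can be simulated from $Y$. We shall take $Q$ close to $n\Sigma$, so that $Z$ estimates each partial correlation with error of order $n^{-1/2}$. By \citet{Ren}, the data do not in general allow this once $d\gg\sqrt n/\log p$. The comparison is specific to the identification of a whole neighbourhood.
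\end{remark}

\subsection{A finite-sample bound}

A small part of the sample is enough to supply the matrix $Q$. This leads to a bound in terms of the expected number of errors made by thresholding normal variables with means close to $\sqrt n\rho_{ij}$.

\begin{theorem}\label{thm1}
Let $0<\eta\le1/10$ and $\eta^3n\ge500\,d\log(ep/d)$. Let $\Pi$ be any prior on $\M_d$, let $\tau>0$, and let $R\le p^2$ satisfy
\[
 R\ge 2p^2\,\bPhi(\tau)+\int\sum_{i=1}^p\sum_{j\in N_i}\bPhi\bigl\{(1-5\eta)\sqrt n\,|\rho_{ij}|-\tau\bigr\}\,d\Pi(\Omega).
\]
Then
\[
 H_n(\Pi)\le R\log(ep^2/R)+6np^2\exp(-\eta^3n/150).
\]
\end{theorem}

\subsection{Consistency}

We now let $p\to\infty$, with $d$, $\kappa$ and $\eps$ depending on $p$.

\begin{assumption}\label{ass}
The error probability $\eps>0$ is bounded away from $1$, and $\kappa^2d\log(ep/d)=o(\log p)$.
\end{assumption}

The assumption holds whenever $d\kappa^2\to0$. For fixed $\eps$ it is equivalent to $d\log(ep/d)=o(n^\circ)$, the usual condition for consistent prediction in sparse regression. Our main result is the following.

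\begin{theorem}\label{thm2}
Suppose that Assumption~\ref{ass} holds, let $n^\circ$ be given by \eqref{threshold}, and fix $\gamma\in(0,1)$. For all sufficiently large $p$ the following hold.
\begin{enumerate}
\item[(i)] If $n\ge(1+\gamma)n^\circ$, then $H_n(\Pi)\le\eps$ for every prior on $\M_{d,\kappa}$. Consequently,
\[
 \sup_{\Omega\in K}E_\Omega\{-\log\Pi_K(G_\Omega\mid Y)\}\le\eps
 \quad\text{for every compact }K\subset\M_{d,\kappa},
\]
and there is a rule with $\sup_{\Omega\in\M_{d,\kappa}}P_\Omega(\widehat G\ne G_\Omega)\le\eps$.
\item[(ii)] If $n\le(1-\gamma)n^\circ$, then every rule has $P_\Omega(\widehat G\ne G_\Omega)>\eps$ for some $\Omega\in\M_{d,\kappa}$ whose eigenvalues lie in $[1/2,3/2]$.
\end{enumerate}
\end{theorem}

\begin{remark}
For fixed $\eps$ and $d=p^{\theta+o(1)}$, the threshold is asymptotically $2(\sqrt2+\sqrt{1+\theta})^2\kappa^{-2}\log p$. The constant rises from $6+4\sqrt2$ to $16$ as $\theta$ goes from $0$ to $1$, and this is the only cost of a larger degree. Part (i) allows any condition number, whereas part (ii) uses well-conditioned matrices. Ill-conditioning therefore has no effect on the threshold, not even on its constant.
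\end{remark}

\section{Graph structure recovery}\label{sec:graph}

\subsection{Inference by multiple testing}

Theorem~\ref{thm2} decides all pairwise hypotheses at the same time. Let
\[
 O_{ij}=\Pi_K(\omega_{ij}\ne0\mid Y)\big/\Pi_K(\omega_{ij}=0\mid Y)
\]
be the Bayes factor for the edge $(i,j)$ multiplied by its prior odds, which supply the adjustment for multiplicity. In case (i), since $1-x\le-\log x$, Markov's inequality shows that $\Pi_K(G_\Omega\mid Y)\ge1-\sqrt\eps$ with probability at least $1-\sqrt\eps$, for each $\Omega\in K$. On that event,
\[
 \max_{\omega_{ij}=0}O_{ij}\le\frac{\sqrt\eps}{1-\sqrt\eps},\qquad
 \min_{\omega_{ij}\ne0}O_{ij}\ge\frac{1-\sqrt\eps}{\sqrt\eps}.
\]
Letting $\eps\to0$ gives selection consistency simultaneously over all pairs and uniformly in $\Omega$. Part (ii) shows that no choice of prior can attain error probability $\eps$ with an asymptotically smaller sample.

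\subsection{Closed-form Bayes factors and error control}

The selected graph also provides conditioning sets for \eqref{sbf}. Let $\widehat N_i$ be the neighbourhoods of the rule in Theorem~\ref{thm2}(i), and put $C=\widehat N_i\setminus\{j\}$. Write $\hat r_{ij\mid C}$ for the partial correlation computed from $S_{WW}$, and $P_{ij}$ for the upper tail probability of the $\mathrm{Beta}\{1/2,(n-|C|-1)/2\}$ distribution at $\hat r_{ij\mid C}^2$.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm2}(i), the following hold uniformly over $\Omega\in\M_{d,\kappa}$.
\begin{enumerate}
\item[(i)] The Bonferroni procedure at level $\alpha$, applied to the $P_{ij}$ with $i<j$, has family-wise error rate at most $\alpha+\eps$.
\item[(ii)] Suppose further that $\eps\to0$, $p/\eps\ge n$, $\delta-p=o(n)$, and $F_{WW}\preceq n^{-1/2}S_{WW}$ for the sets $W$ used. Then, in probability and uniformly over pairs, $\sBF_{ij\mid C}\to0$ if $\omega_{ij}=0$ and $\sBF_{ij\mid C}\to\infty$ if $\omega_{ij}\ne0$.
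\end{enumerate}
\end{corollary}

\begin{remark}
The condition $p/\eps\ge n$ is automatic when $p\ge n$, and the condition on $F$ can be checked from the data and enforced by reducing its scale. The tail probabilities of \citet{LR} for conditional independence are exact after averaging the regression coefficients over their prior. Part (i) is a statement at each fixed $\Omega$.
\end{remark}

\section{Future work}\label{sec:future}

Three questions remain. First, the prior $\Pi_K$ depends on $d$ and $\kappa$ and is defined by an optimisation problem, so it would be useful to find an explicit prior with the same threshold. Second, we do not know on which subclasses the threshold can be reached at a cost comparable to that of the closed-form Bayes factors. Third, our argument does not give the exact constant when $d\log(ep/d)$ is comparable to $\kappa^{-2}\log p$ or larger, because sample and population variances then differ appreciably along sparse directions.

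\appendix
\section{Proofs}

We use three published inequalities.
\begin{enumerate}
\item[(a)] With probability at least $1-2e^{-t^2/2}$, all singular values of an $N\times m$ standard Gaussian matrix, $m\le N$, are within $\sqrt m+t$ of $\sqrt N$ \citep{DS}.
\item[(b)] For fixed symmetric $p\times p$ matrices $A_l$ and independent uniform signs $s_l$, we have $P(\|\sum_l s_lA_l\|\ge t)\le2p\exp\{-t^2/(2\|\sum_lA_l^2\|)\}$ \citep{Tropp}.
\item[(c)] For jointly Gaussian standard normal variables, the probability that their maximum exceeds a given level does not increase when their correlations increase \citep{Slepian}.
\end{enumerate}
We also use the fact that the conditional entropy of a variable taking values in a fixed finite set is continuous, in total variation, as a function of the joint law.

\begin{proof}[Proof of Proposition~\ref{prop}]
(i) The graph is locally constant on $\M_{d,\kappa}$, and the likelihood is continuous in $\Omega$. Weak convergence of priors on $K$ therefore gives pointwise convergence of the joint densities of $(G,Y)$, and hence convergence in total variation by Scheff\'e's lemma. Thus $H_n$ is continuous on the weakly compact set of priors on $K$, and $\Pi_K$ exists.

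Put $L(\Omega,\Pi)=E_\Omega\{-\log\Pi(G_\Omega\mid Y)\}$. Fix $\Omega\in K$, and let $\Pi_t$ mix $\Pi_K$ and the point mass at $\Omega$ with weights $1-t$ and $t$. The true posterior minimises the expected logarithmic loss, so
\[
 H_n(\Pi_K)\ge H_n(\Pi_t)=(1-t)\int L(\cdot,\Pi_t)\,d\Pi_K+tL(\Omega,\Pi_t)
 \ge(1-t)H_n(\Pi_K)+tL(\Omega,\Pi_t).
\]
Hence $L(\Omega,\Pi_t)\le\eps$. Fatou's lemma, as $t\to0$, gives $L(\Omega,\Pi_K)\le\eps$.

(ii) For finite $K$, drawing $\widehat G$ from $\Pi_K(\cdot\mid Y)$ has error probability at most $\eps$ on $K$, since $1-x\le-\log x$. Rules are measurable maps from the data to a finite-dimensional simplex, and they form a weak$^*$ compact subset of $L^\infty$. The error probability at any fixed $\Omega$ is weak$^*$ continuous. The claim follows from the finite intersection property.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem}]
Let $B_t$ be an independent standard Brownian motion in $\mathbb R^p$, and define
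\[
 dX_t=Q^{1/2}w_t\,dt+dB_t,\qquad X_0=0,\qquad
 \mathcal H(u,t)=H\bigl(N_i\mid Y^{(u)},X_{[0,t]}\bigr).
\]
We show that $\mathcal H(u,u)$ is almost non-decreasing.

Let $f_\Omega(y;u)$ be the density of $Y^{(u)}$, and let
\[
 \Lambda_\Omega(t)=\exp\Bigl(\int_0^tw_s^TQ^{1/2}dX_s-\frac12\int_0^tw_s^TQw_s\,ds\Bigr)
\]
be the density of $X_{[0,t]}$ with respect to Wiener measure, whose expectation we denote by $E_0$. For each neighbourhood $A$ of positive prior probability, put
\[
 f_A=\sum_{\Omega:\,N_i=A}\Pi(\Omega)f_\Omega(y;u)\Lambda_\Omega(t),\qquad
 f_+=\sum_Af_A,\qquad \pi_A=f_A/f_+ .
\]
Then $\mathcal H(u,t)=E_0\int\Psi(f)\,dy$, where $\Psi(f)=f_+\log f_+-\sum_Af_A\log f_A$. For a family of scalars or vectors $x=(x_A)$, write
\begin{equation}\label{var}
 \mathcal V(x)=\sum_A\pi_A\|x_A\|^2-\Bigl\|\sum_A\pi_Ax_A\Bigr\|^2
 =\frac12\sum_{A,A'}\pi_A\pi_{A'}\|x_A-x_{A'}\|^2 .
\end{equation}
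The Hessian of $\Psi$ is
\begin{equation}\label{hess}
 \Psi''(f)[z,z]=\frac{(\sum_Az_A)^2}{f_+}-\sum_A\frac{z_A^2}{f_A}
 =-f_+\,\mathcal V\bigl((z_A/f_A)_A\bigr).
\end{equation}
Finally, let $m_A(s)$ be the mean of $w_s$ under the current posterior conditioned on $N_i=A$, that is, under the weights $\Pi(\Omega)f_\Omega\Lambda_\Omega/f_A$. Note that $m_A(s)$ is supported on $A\cup\{i\}$.

Let $\nabla$ and $\Delta$ act on the $i$th column of $y$. We have $\partial_uf_A=\Delta f_A/2$. By \eqref{wu}, $\nabla\log f_\Omega=-yw_u$, so $\nabla f_A=-f_A\,y\,m_A(u)$. Integration by parts and \eqref{hess} give
\begin{equation}\label{du}
 \partial_u\mathcal H(u,t)=\tfrac12E\,\mathcal V\bigl((Y^{(u)}m_A(u))_A\bigr),
\end{equation}
where $E$ refers to the joint law of $\Omega$ and the observations. Under Wiener measure, for fixed $y$ and $u$, we have $df_A=f_A\,m_A(t)^TQ^{1/2}dX_t$. It\^o's formula and \eqref{hess} give
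\begin{equation}\label{dt}
 \partial_t\mathcal H(u,t)=-\tfrac12E\,\mathcal V\bigl((Q^{1/2}m_A(t))_A\bigr).
\end{equation}
These operations are justified because the prior has finite support. Locally uniformly in $(u,t)$, the densities $f_\Omega$ and their derivatives have Gaussian tails, the $\Lambda_\Omega$ are log-normal, and $|\partial\Psi/\partial f_A|=-\log\pi_A$ is at most a constant times $1+\|y\|^2+\max_\Omega|\log\Lambda_\Omega|$. Hence the boundary terms vanish and the stochastic integral is a martingale. Moreover, given $\Omega$, the integrands in \eqref{du} and \eqref{dt} are continuous functions, of at most quadratic growth, of a finite-dimensional Gaussian vector whose law varies continuously with $(u,t)$. So $\mathcal H$ is continuously differentiable.

Now take $t=u$. Each difference $m_A(u)-m_{A'}(u)$ is supported on $A\cup A'\cup\{i\}$ and is therefore sparse. On the event \eqref{regular}, the last expression in \eqref{var} shows that the integrand in \eqref{du} is at least the integrand in \eqref{dt}. Off that event the former is non-negative, and the latter is at most $\max_\Omega w_u^TQw_u$ by convexity. Consequently,
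\[
 \frac{d}{du}\mathcal H(u,u)\ge-\frac\zeta2\max_\Omega w_u^TQw_u .
\]
We have $\mathcal H(0,0)=H(N_i\mid Y)$ and $\mathcal H(u,u)\le H(N_i\mid X_{[0,u]})$. By martingale convergence the last quantity tends to $H(N_i\mid X_{[0,\infty)})$. Since $\int_0^\infty(1+t)^{-2}dt=1$, the statistic $Q^{-1/2}\int_0^\infty(1+t)^{-1}dX_t$ has the conditional law of $Z$. Thus $H(N_i\mid X_{[0,\infty)})\le H(N_i\mid Z)$, and integration in $u$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Partition the matrices having each given graph into countably many small cells, and move the prior mass of each cell to one of its points. After truncation to finitely many cells, this approximates the joint law of $(G,Y)$ in total variation, and also the integral in the statement. We may therefore assume that $\Pi$ has finite support.

Say that an $N\times p$ matrix $M$ \emph{fits} $\Sigma$ if
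\[
 (1-\eta)\,v^T\Sigma v\le\|Mv\|^2/N\le(1+\eta)\,v^T\Sigma v\quad\text{for all sparse }v.
\]
Let $m=\min(2d+1,p)$ and $N\ge\eta n$. The hypothesis on $n$ gives $\sqrt{m/N}\le\eta/6$ and $\log\binom pm\le3d\log(ep/d)\le3\eta^3n/500$. Apply (a), with $t=\eta\sqrt N/6$, to each set of $m$ columns after whitening. For any covariance matrix, a Gaussian sample of size $N$ then fails to fit it with probability at most
\[
 2\binom pm e^{-\eta^2N/72}\le\zeta,\qquad \zeta=2\exp(-\eta^3n/150).
\]

Split $Y$ into its first $\lceil\eta n\rceil$ rows $Y'$ and the remaining $n_1\ge(1-2\eta)n$ rows $Y''$. Let $J$ be the indicator that $Y'$ fits $\Sigma$, and condition on $Y'$ and $J=1$. The conditional law of $\Omega$ has finite support, and given $\Omega$ the matrix $Y''$ is still a Gaussian sample. Choose any $\Omega^*$ in this support, with inverse $\Sigma^*$, and rescale the variables so that $\Omega^*$ has unit diagonal. This changes neither entropies nor partial correlations. Put $\lambda=(1+\eta)/(1-\eta)$. Because $Y'$ fits both matrices, every $\Sigma$ in the support satisfies
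\begin{equation}\label{comp}
 \lambda^{-1}v^T\Sigma^*v\le v^T\Sigma v\le\lambda\,v^T\Sigma^*v\quad\text{for all sparse }v.
\end{equation}
Now $1/\omega_{jj}=\min\{v^T\Sigma v:v_j=1\}$ is attained at the sparse vector $\Omega e_j/\omega_{jj}$, and likewise for $\Omega^*$. So \eqref{comp} implies $\lambda^{-1}\le\omega_{jj}\le\lambda$ for all $j$.

Fix $i$, and apply Lemma~\ref{lem} to $Y''$ with $Q=(1-\eta)n_1\Sigma^*/\lambda$. If the noisy version of $Y''$ fits $\Sigma+ue_ie_i^T$, then \eqref{regular} holds by \eqref{comp}. The hypothesis of the lemma is therefore satisfied with the above $\zeta$. Also,
\[
 w_u^TQw_u\le n\,w_u^T\Sigma w_u=\frac{n\omega_{ii}}{(1+u\omega_{ii})^2}\le\frac{n\lambda}{(1+u/\lambda)^2},
\]
so the remainder term in the lemma is at most $\zeta n\lambda^2/2\le n\zeta$.

Given $\Omega$, the coordinate $Z_j$ has variance $\lambda/\{(1-\eta)n_1\}$. For $j\ne i$ its mean is zero unless $j\in N_i$. Since $g(\omega)\ge\min(1,1/\omega)$, the mean has absolute value at least
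\[
 |\rho_{ij}|\sqrt{\omega_{jj}}\,\min\bigl(\omega_{ii}^{1/2},\omega_{ii}^{-1/2}\bigr)\ge|\rho_{ij}|/\lambda .
\]
The ratio of the absolute mean to the standard deviation is thus at least
\[
 \lambda^{-3/2}\sqrt{(1-\eta)n_1}\,|\rho_{ij}|\ge(1-2\eta)^{5/2}\sqrt n\,|\rho_{ij}|\ge(1-5\eta)\sqrt n\,|\rho_{ij}| .
\]
Declare $j$ a neighbour of $i$ when $|Z_j|$ exceeds $\tau$ standard deviations. Let $\xi_{ij}$ be the probability that this decision is wrong, conditionally on $Y'$ and $J=1$, and put $\xi_{ij}=0$ when $J=0$. The preceding bounds give $E\sum_{i\ne j}\xi_{ij}\le R$.

The function $\varphi(x)=x\log(e/x)$ is concave and increasing on $[0,1]$, and it dominates the binary entropy. As $Z$ and the error indicators determine $N_i$, we have $H(N_i\mid Z)\le\sum_{j\ne i}\varphi(\xi_{ij})$. The graph is determined by its neighbourhoods, and its entropy never exceeds $p^2$. Therefore, by Jensen's inequality,
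\begin{align*}
 H(G\mid Y)\le H(J)+H(G\mid Y,J)
 &\le\varphi(\zeta)+p^2\zeta+pn\zeta+E\sum_{i\ne j}\varphi(\xi_{ij})\\
 &\le3np^2\zeta+p^2\varphi(R/p^2),
\end{align*}
where we used $\varphi(\zeta)\le n\zeta$. This is the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Put $a_0=\{2\log(p^2/\eps)\}^{1/2}$ and $a_1=\{2\log(pd/\eps)\}^{1/2}$. Then $n^\circ=(a_0+a_1)^2/\kappa^2$ and $a_0/\sqrt2\le a_1\le a_0$. Since $d\log(ep/d)\ge\log p$, Assumption~\ref{ass} implies $\kappa\to0$. It follows that both $\log(p/\eps)$ and $d\log(ep/d)$ are $o(n^\circ)$.

\smallskip\noindent\emph{Part (i).}
Fix $\eta\le1/10$ so small that $(1-5\eta)\sqrt{1+\gamma}\ge1+\eta$. For large $p$, Theorem~\ref{thm1} applies and its last term is $o(\eps)$. Take $\tau=(1+\eta)a_0$. Using $\bPhi(x)\le e^{-x^2/2}/2$ for $x\ge0$, we find
\[
 2p^2\bPhi(\tau)+pd\,\bPhi\{(1+\eta)a_1\}\le2\eps(\eps/p)^{2\eta}.
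\]
For every prior on $\M_{d,\kappa}$ we may take the right-hand side as $R$. Then $R\log(ep^2/R)=o(\eps)$, because $p/\eps\to\infty$. Hence $H_n(\Pi)\le\eps$, and Proposition~\ref{prop} gives the remaining claims.

\smallskip\noindent\emph{Part (ii).}
Let $c=\gamma/10$. Observations can be discarded, so it is enough to treat $n=\lfloor(1-c)^2n^\circ\rfloor$. Then $\mu=\kappa\sqrt n=\{1-c+o(1)\}(a_0+a_1)$. We construct a prior under which the most probable graph is wrong with probability greater than $\eps$.

Let $k=\max\{1,\lfloor d/(\log p)^2\rfloor\}$ and $q=\lfloor p/(2k)\rfloor$. Then
\begin{equation}\label{kq}
 kq\ge p/4,\qquad k\kappa^2\to0,\qquad
 \log q\le\log(p/d)+O(\log\log p)=\tfrac12(a_0^2-a_1^2)+o(a_0^2).
\end{equation}
Form $k$ left groups and $k$ right groups, of $q$ nodes each; all other nodes will be isolated. Independently for each of the $k^2$ pairs of a left and a right group, draw a uniform perfect matching between the two groups and retain each of its edges with probability $1/2$. The resulting graph $G$ has degree at most $k\le d$. Given signs $s_{ij}$, attach to it the matrix
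\[
 \Omega=I_p-\kappa\sum_{(i,j)\in G}s_{ij}(e_ie_j^T+e_je_i^T),
\]
where $i$ runs over left nodes and $j$ over right nodes.

If $k=1$, then $\|\Omega-I_p\|\le\kappa$. If $k>1$, then $\kappa^2k\log p\le\kappa^2d/\log p\to0$, and (b) shows that $\|\Omega-I_p\|\to0$ in probability when the signs are independent and uniform. By Fubini's theorem we can fix the signs of all pairs so that $\|\Omega-I_p\|\to0$ in probability over $G$ alone. Let $\Pi$ be the law of $\Omega$ conditioned on $\|\Omega-I_p\|\le1/2$. It is supported on $\M_{d,\kappa}$, and under it $G$ determines $\Omega$.

Call a left--right pair $(i,j)$ \emph{free} if neither node is covered by the retained matching between their two groups. A given matching with $t$ edges has probability $2^{-q}(q-t)!/q!$ and leaves $(q-t)^2$ free pairs. The total number of deleted edges is binomial with parameters $k^2q$ and $1/2$, so it exceeds $k^2q/4$ with probability tending to one. By the Cauchy--Schwarz inequality there are then at least $(kq)^2/16\ge p^2/256$ free pairs.

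Fix $\Omega$ with this many free pairs and with $\|\Omega-I_p\|=o(1)$; such matrices have $\Pi$-probability tending to one, and the estimates below are uniform over them. Adding a free pair $(i,j)$ to $G$ gives another graph in the support of $\Pi$, with prior probability at least $\Pi(G)/q$. Its log-likelihood ratio against $G$ is
\[
 \kappa s_{ij}S_{ij}+\frac n2\log\bigl\{(1-\kappa s_{ij}\sigma_{ij})^2-\kappa^2\sigma_{ii}\sigma_{jj}\bigr\}
 =\kappa s_{ij}(S_{ij}-n\sigma_{ij})-\{1+o(1)\}\frac{\mu^2}2 .
\]
Its posterior probability therefore exceeds that of $G$ as soon as $s_{ij}(S_{ij}-n\sigma_{ij})/\sqrt n$ exceeds $\{1+o(1)\}\mu/2+(\log q)/\mu$. By \eqref{kq}, and since $a_1\ge a_0/\sqrt2$ and $c\le1/10$, this level is at most
\begin{equation}\label{level}
 \frac{(1-c)(a_0+a_1)}2+\frac{a_0-a_1}{2(1-c)}+o(a_0)\le\Bigl(1-\frac{2c}3\Bigr)a_0
\end{equation}
for large $p$.

The block of $\Omega$ on the left nodes is the identity. Hence, for left nodes $i$, we have $Y_i=U_i+E_i$, where $U_i=\kappa\sum_{j\in N_i}s_{ij}Y_j$ and the $E_i$ are $N_n(0,I_n)$ vectors, independent of each other and of the right columns. The entries of $U_i$ have variance $O(k\kappa^2)=o(1)$. Since $\log p=o(n)$, Bernstein's inequality for products of Gaussian variables and a union bound show that, with probability tending to one,
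\[
 \max_{i,j}|Y_j^TU_i-n\sigma_{ij}|=o\bigl(\sqrt{n\log p}\bigr),\qquad
 \max_{j,l}\bigl|Y_j^TY_l/n-\mathbf 1\{j=l\}\bigr|=o(1),
\]
where $j$ and $l$ range over right nodes. Condition on right columns with these properties. The variables $z_{ij}=s_{ij}Y_j^TE_i/\|Y_j\|$ are then jointly Gaussian and standard normal, with correlations at most some $\vartheta=o(1)$. By \eqref{level}, the most probable graph differs from $G$ whenever $z_{ij}>(1-c/2)a_0$ for some free pair.

By (c), we may replace $z_{ij}$ with $\sqrt\vartheta\,z'+\sqrt{1-\vartheta}\,z'_{ij}$, where $z'$ and the $z'_{ij}$ are independent standard normal variables. For large $p$ it then suffices that $z'\ge-a_0$ and that some $z'_{ij}$ exceeds $(1-c/3)a_0$. Since $p^2e^{-a_0^2/2}=\eps$ and $a_0\to\infty$, we have
\[
 \frac{p^2}{256}\,\bPhi\{(1-c/3)a_0\}=K_p\,\eps\quad\text{with }K_p\to\infty .
\]
The most probable graph is therefore wrong with probability at least $\{1-o(1)\}(1-e^{-K_p\eps})$. This exceeds $\eps$ for large $p$, because $\eps$ is bounded away from $1$. No rule has a smaller average error under $\Pi$, which proves (ii).
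\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Outside an event of probability at most $\eps$, all the conditioning sets equal the non-random sets $C=N_i\setminus\{j\}$. It suffices to argue with these. The regression of variable $i$ on $C\cup\{j\}$ has the same coefficients and residual variance as its regression on all other variables. Moreover, the variance of variable $j$ given $C$ is at least $1/\omega_{jj}$. Hence the population partial correlation $\rho_{ij\mid C}$ is zero if $\omega_{ij}=0$, and otherwise
\[
 \rho_{ij\mid C}^2/(1-\rho_{ij\mid C}^2)\ge\rho_{ij}^2\ge\kappa^2 .
\]
The Schur complement of $S_{CC}$ in $S_{WW}$ is a $2\times2$ Wishart matrix with $n-|C|$ degrees of freedom, whose scale matrix has correlation $\rho_{ij\mid C}$. Under the null hypothesis $P_{ij}$ is therefore uniform, which proves (i).

For (ii), the same Wishart law and $d=o(n)$ give $\hat r_{ij\mid C}=\rho_{ij\mid C}+O_P(n^{-1/2})$ uniformly. The inequalities $S_{WW}\preceq T_{WW}\preceq(1+n^{-1/2})S_{WW}$ pass to Schur complements, so $|r_{ij\mid C}-\hat r_{ij\mid C}|\le2n^{-1/2}$. Also $\nu=o(n)$. If $\omega_{ij}=0$, then \eqref{sbf} equals $O_P\{(\nu/n)^{3/2}\}$, which tends to zero. If $\omega_{ij}\ne0$, then
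\[
 \log\sBF_{ij\mid C}\ge\{1-o_P(1)\}\,n\kappa^2/2-\tfrac32\log n-O(1).
\]
This tends to infinity, since $n\kappa^2\ge8\log(p/\eps)\ge8\log n$.
\end{proof}

\end{document}
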